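# Relative Support and the Limits of Coresets of Closed Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph stream miner can replace each batch by a coreset: its frequent closed connected subgraphs, weighted by their *relative supports*. We ask how far the supports in this coreset can be from the true ones. For frequent itemsets they agree. For $N$ graphs with at most $m$ edges and a fixed relative threshold in $(0,1)$, we show that the worst-case error and the largest weight are both $N\cdot\min(N,m)^{(1+o(1))m}$ as $N$ and $m$ grow, even with degree three and three labels. We then determine what other weights can achieve. With $K$ closed graphs, relative error $(K-1)/(K+1)$ is always attainable. For fixed $K\ge2$, any smaller error can require $2^{\Omega(m)}$ weighted frequent graphs. We also find the exact threshold when a coreset transaction may be a disjoint union of $r$ frequent graphs. For $r=K$ there is an exact coreset with at most $K$ transactions and positive weights.

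**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Closed graphs, coresets, data streams, inclusion–exclusion

## 1. INTRODUCTION

Mining a stream of graphs requires summaries, since old transactions cannot be kept. A summary is especially convenient when it is itself a weighted dataset. Two such summaries are merged by taking their union, one is forgotten by negating its weights, and the result can be handed to a batch miner.

Bifet, Holmes, Pfahringer and Gavaldà [3] built their stream miners on this idea, which also appears in the textbook [2, Chapter 10]. Their *coreset* consists of the frequent closed graphs. The weight of each is its *relative support*, obtained by subtracting from its support the weights of the closed graphs above it. Their merging rules [3, Propositions 3–5] rest on the assertion that a frequent graph has the same support in the coreset as in the data.

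The definition guarantees this for closed graphs. A miner that reads the coreset, however, also evaluates non-closed graphs. We ask what supports these graphs receive, and what it costs to give them the right ones. Patterns are connected throughout.

- **Relative support can be wrong by a superexponential factor.** Take $N$ graphs with at most $m$ edges and a fixed relative threshold in $(0,1)$. As $N$ and $m$ grow, a graph present in every transaction can receive support $-N\min(N,m)^{(1-o(1))m}$. The exponent is optimal, and the failure also occurs in arbitrarily large batches of a stationary stream.
- **Changing the weights does not give a small accurate coreset.** With $K$ closed graphs, the best relative error that a weighted set of frequent graphs can guarantee, at a size subexponential in $m$, is exactly $(K-1)/(K+1)$.
- **Disconnected transactions do.** If a transaction may join $r$ frequent graphs, the threshold is the value of a polynomial approximation problem. In the worst case, at subexponential size, a fixed error in $(0,1)$ needs $r=\Theta(\sqrt K)$ and exactness needs $r=K$.

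Section 2 fixes notation and Section 3 gives a formula for the error. Section 4 finds its worst case, and Section 5 treats arbitrary weights. Section 6 presents an exact coreset for streams, and Section 7 concludes.

### 1.1 Related Work

Frequent closed patterns determine all frequent supports, by taking a *maximum* over closed superpatterns [12, 17]. That fact is not in question here. A weighted dataset computes a *sum* instead.

It is known that graphs do not form a semilattice, so that a pattern may have several closures. Boley et al. [4] and Belfodil et al. [1] study closed patterns in such settings. We know of no earlier bound on the effect of this on relative supports, or on the size of coresets made of frequent graphs. The lower bounds of Liberty et al. [8] concern the number of bits in a sketch of itemset frequencies. Our size bound is of a different kind, as it holds for datasets of two graphs.

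For itemsets, inclusion–exclusion among supports is classical [5]. Our proofs use further tools from two areas:

- **Posets and networks.** Selecting ranks of a Boolean lattice can produce factorially large Möbius values [14, 15]. We realise stacks of these posets as the closed graphs of a few small transactions. For this we use superconcentrators [13, 16] and the translation of disjoint paths into matchings [6].
- **Polynomial approximation.** The extremal problem of Section 5 is that of approximate inclusion–exclusion, due to Linial and Nisan [9]. We reduce to it by a random restriction, in the spirit of [7], followed by symmetrisation [10].

## 2. PRELIMINARIES

Graphs are finite, simple and vertex-labelled, and are taken up to isomorphism. We write $g\preceq h$ if some injective label-preserving map, called an *embedding*, sends the edges of $g$ to edges of $h$. A *pattern* is a nonempty connected graph, as in CloseGraph [17].

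A *weighted dataset* $\mathcal W$ is a finite list of graphs, called transactions, with real weights. The support $\mathrm{supp}_{\mathcal W}(g)$ is the total weight of the transactions containing $g$. An *input dataset* $\mathcal D$ has $N$ connected transactions of weight one, each with at most $m$ edges.

Given a threshold $s>0$, a pattern is *frequent* if its support is at least $s$. It is *closed* if no pattern strictly above it has equal support. We write $\mathcal F$ for the poset of frequent closed patterns, and $K=|\mathcal F|$. Support is *antimonotone* if it never increases along $\preceq$, which holds whenever the weights are nonnegative. The following fact is standard.

**PROPOSITION 1.** *If support is antimonotone, then $g$ is frequent exactly when $g\preceq h$ for some $h\in\mathcal F$. Its support is then the largest support of such an $h$.*

Indeed, a frequent $g$ has finitely many superpatterns of equal support, and a maximal one is closed.

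The *relative support* of $h\in\mathcal F$ is defined from the top down by

$$\rho(h)=\mathrm{supp}_{\mathcal D}(h)-\sum_{h'\in\mathcal F,\ h\prec h'}\rho(h').\tag{1}$$

The dataset $\mathcal C$ with transactions $\mathcal F$ and weights $\rho$ is the $(s,0)$-coreset of [3].

For a finite poset $Q$, let $E(Q)=\sum_c(-1)^{|c|}$, where $c$ runs over all chains, including the empty one. This is minus the reduced Euler characteristic [15, Section 3.8]. We need two properties:

- If $Q$ has a least or a greatest element, then $E(Q)=0$, because adding or removing that element pairs off the chains.
- If $Q$ is obtained by placing all of $Q_2$ above all of $Q_1$, then $E(Q)=E(Q_1)E(Q_2)$.

## 3. SUPPORTS IN A CORESET

Table 1 shows a small failure. The vertex C has two closures, and the coreset counts both. When the coreset is mined, C appears as a closed pattern of support 4 in a dataset of two molecules. This is separate from the loss of patterns near the threshold that is analysed in [3, Section 6.3].

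| Pattern | Support in $\mathcal D$ | Relative support | Support in $\mathcal C$ |
|---|---|---|---|
| N–C | 2 | 2 | 2 |
| C–O | 2 | 2 | 2 |
| N | 2 | not closed | 2 |
| O | 2 | not closed | 2 |
| C | 2 | not closed | **4** |

**Table 1: Frequent patterns of the dataset {N–C–O, N–C–C–O} for $s=2$.**

To describe the error in general, let $\mathcal F[g,T]=\{h\in\mathcal F: g\preceq h\preceq T\}$.

**PROPOSITION 2.** *For every input dataset and every pattern $g$,*

$$\mathrm{supp}_{\mathcal C}(g)-\mathrm{supp}_{\mathcal D}(g)=-\sum_{T\in\mathcal D,\ g\preceq T}E(\mathcal F[g,T]).$$

PROOF. Unfolding (1) gives a sum over chains in $\mathcal F$:

$$\rho(h)=\sum_{h=h_1\prec\dots\prec h_t}(-1)^{t-1}\,\mathrm{supp}_{\mathcal D}(h_t).\tag{2}$$

Sum over $h\succeq g$, and write $\mathrm{supp}_{\mathcal D}(h_t)$ as a count of transactions. Each $T\succeq g$ contributes $(-1)^{t-1}$ for every nonempty chain of $t$ elements in $\mathcal F[g,T]$. Its total contribution is $1-E(\mathcal F[g,T])$. $\square$

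If $g\in\mathcal F$, then $g$ is the least element of each of these posets, so there is no error.

For itemsets, the closure of a frequent $g$ is such a least element, so every frequent support is correct. Inclusion–exclusion then gives $\rho(X)=\sum_Y(-1)^{|Y\setminus X|}\mathrm{supp}_{\mathcal D}(Y)$, where $Y$ runs over the frequent supersets of $X$. Hence $|\rho(X)|\le N2^m$ when transactions have at most $m$ items.

## 4. THE SIZE OF RELATIVE SUPPORTS

For graphs, the worst-case weight and the worst-case error are both $N\min(N,m)^{(1+o(1))m}$.

**THEOREM 1.** *Fix $\sigma,\gamma\in(0,1)$. Let $s=\sigma N$ and $k=\min(N,m)$.*

1. *Every input dataset satisfies $\sum_{h\in\mathcal F}|\rho(h)|\le N(m+1)(k+2)^m$. The same bound therefore holds for every $|\mathrm{supp}_{\mathcal C}(g)|$.*
2. *Whenever $k$ is large enough, there is an input dataset with maximum degree three and three labels, a pattern $g_0$ contained in all its transactions, and an $h\in\mathcal F$, such that $\mathrm{supp}_{\mathcal C}(g_0)$ and $\rho(h)$ are both at most $-Nk^{(1-\gamma)m}$. For another such dataset, both are at least $Nk^{(1-\gamma)m}$.*

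### 4.1 The Upper Bound

PROOF OF THEOREM 1(1). By (2), it suffices to bound the number of nonempty chains of $\mathcal F$ below a fixed transaction $T$. Along a chain, supports strictly decrease and edge counts strictly increase. So a chain has at most $k+1$ elements.

Composing embeddings realises the chain as nested connected subgraphs of $T$. Record one vertex of the smallest subgraph. For each edge of $T$, record the index of the first subgraph containing it, or $\infty$ if there is none. This record determines the chain, and there are at most $(m+1)(k+2)^m$ records. $\square$

Degree three is necessary in part 2. In a path or a cycle, a maximal chain of connected subgraphs starts at a vertex and grows at one of two ends in each step. There are at most $(m+1)2^m$ such chains, each with at most $2^{m+1}$ subchains. So for degree two the total absolute weight is $N2^{O(m)}$.

### 4.2 Graphs That Count

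For the lower bound we need a small graph that can host any $j$ out of $a$ features, but never $j+1$.

A *superconcentrator* is an acyclic digraph with $a$ inputs and $a$ outputs in which, for every $j$, any $j$ inputs are linked to any $j$ outputs by vertex-disjoint paths. For every $a$ there is one with $O(a)$ vertices and arcs [13, 16].

Replace each vertex by a binary in-tree and a binary out-tree with a common root, and attach fresh inputs and outputs. The size remains $O(a)$, and all in-degrees and out-degrees are now at most two. No arc enters an input or leaves an output. Name the inputs $1,\dots,a$. Let $X$ be the set of non-output vertices, and let $O_j$ be the set of the first $j$ outputs.

**PROPOSITION 3.** *Let $S$ be a set of inputs. There is an injection $X\to(X\setminus S)\cup O_j$ sending each vertex to itself or to an out-neighbour if and only if $|S|\le j$.*

PROOF. Necessity follows by counting. If $|S|\le j$, link $S$ to $O_{|S|}$ by disjoint paths. Send each non-output vertex on a path to its successor, and every other vertex of $X$ to itself. $\square$

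Our labels are black, grey and white. All our graphs share a black tree $R$, built as follows. Take a path on $|X|+a$ vertices and hang a leaf from each of them. Then prolong the path by two vertices at one end and by three at the other. This tree has no nontrivial automorphism. Name the hanging leaves $x_v$ for $v\in X$, and $z_u$ for $1\le u\le a$.

Fix an integer $P\ge1$. For $n\in\{0,\dots,P\}^a$, the tree $G(n)$ is $R$ with the following additions:

- at each $x_v$, a pendant path consisting of a grey vertex followed by a white vertex;
- at each $z_u$, a pendant path of $n_u$ white vertices, called an *arm*.

Put $g_0=G(0,\dots,0)$ and $U=G(P,\dots,P)$.

For $0\le p<P$ and $0\le j\le a$, the graph $T_{p,j}$ is $R$ with the following additions:

- a white vertex $y_v$ for each $v\in X\cup O_j$;
- two grey neighbours of each $x_v$, one adjacent to $y_v$, the other adjacent to $y_w$ for every out-neighbour $w\in X\cup O_j$ of $v$;
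- for each input $u$, a path from $z_u$ to $y_u$ with $p$ new white inner vertices.

All these graphs are connected and have maximum degree three. They have at most $(P+c)a$ edges, for an absolute constant $c$.

**PROPOSITION 4.** *The patterns between $g_0$ and $U$ are exactly the $G(n)$, and $G(n)\preceq G(n')$ if and only if $n\le n'$ coordinatewise. Moreover, $G(n)\preceq T_{p,j}$ if and only if all coordinates of $n$ are at most $p+1$ and at most $j$ of them equal $p+1$.*

PROOF. In each constructed graph the black vertices induce $R$. So every embedding between two of them fixes $R$ pointwise. This gives the order on the $G(n)$, and shows that $U$ contains just one copy of $g_0$. The connected subgraphs of $U$ containing that copy are obtained by shortening arms.

In $T_{p,j}$, the arm at $z_u$ must follow the white path to $y_u$, and $y_u$ has no further white neighbour. So $n_u\le p+1$, and the arm occupies $y_u$ exactly when $u$ belongs to $S=\{u:n_u=p+1\}$.

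The path at $x_v$ must end at $y_v$ or at $y_w$ for an out-neighbour $w$ of $v$. These endpoints must be distinct and must avoid the arms. Conversely, any such choice of endpoints gives an embedding. Proposition 3 completes the proof. $\square$

### 4.3 Computing the Error

Let $a=Ld$, where $L\ge2$, $d\ge4$ and $2^d\ge2L$. Put $\ell=P(L-1)$. For $0\le p<P$ and $1\le t\le L-1$, write

$$T_i=T_{p,\,td},\qquad i=p(L-1)+t.$$

This defines $T_1,\dots,T_\ell$.

**PROPOSITION 5.** *Let $\mathcal D$ consist of at least $s$ copies of $U$ and $w_i$ copies of each $T_i$. Suppose that $\sum_i w_i<s$, and that $q\le w_i\le3q$ for all $i$ and some $q>0$. Then $\mathrm{supp}_{\mathcal C}(g_0)-N$ has sign $(-1)^{\ell-1}$ and absolute value at least $q\,2^{-P-1}(L/e)^{Pa}$.*

PROOF. We first identify the closed graphs. The frequent patterns are exactly those contained in $U$, so the ones above $g_0$ are the $G(n)$. Let $V_i=\{n:G(n)\preceq T_i\}$, and let

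$$A_i=\{(p,\dots,p)+\mathbf 1_S:\ |S|=td\}.$$

By Proposition 4, $V_1\subseteq\dots\subseteq V_\ell$, and $V_i$ consists of the vectors below some member of $A_i$. The members of $A_i$ have a common coordinate sum. This sum increases strictly with $i$ and is less than $Pa$.

The support of $G(n)$ depends only on the first $i$ with $n\in V_i$, taken as $\ell+1$ if there is none. It decreases strictly with that index. Hence the frequent closed patterns above $g_0$ are $U$ and the $G(n)$ with $n\in A_1\cup\dots\cup A_\ell$. The poset $\mathcal F[g_0,U]$ has a greatest element, and $\mathcal F[g_0,T_i]\cong A_1\cup\dots\cup A_i$.

Next we evaluate $E$. For $J\subseteq\{1,\dots,a-1\}$, let $\alpha(J)$ count the chains of subsets of $\{1,\dots,a\}$ whose set of sizes is $J$. Listing the successive differences of such a chain, each in increasing order, shows that $\alpha(J)$ also counts the permutations whose descents all lie in $J$.

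Let $J_t=\{d,2d,\dots,td\}$, and let $\beta_t$ count the permutations with descent set exactly $J_t$, so that $\beta_0=1$. By inclusion–exclusion, the poset of subsets with sizes in $J_t$ has

$$E=\sum_{J\subseteq J_t}(-1)^{|J|}\alpha(J)=(-1)^t\beta_t .$$

The poset $A_1\cup\dots\cup A_i$ is a stack of $p$ such posets for $J_{L-1}$, followed by one for $J_t$. Put $B_i=\beta_{L-1}^{\,p}\beta_t$. Proposition 2 gives

$$\mathrm{supp}_{\mathcal C}(g_0)-N=\sum_{i=1}^{\ell}(-1)^{i-1}w_iB_i.\tag{3}$$

It remains to show that the last term dominates. We have

$$\alpha(J_t)=\frac{a!}{(d!)^t\,(a-td)!}.$$

Removing one element of $J_t$ merges two blocks, each of length at least $d$. This divides $\alpha$ by at least $\binom{2d}{d}\ge2^d$. A union bound over the missing descent gives

$$\alpha(J_t)\ \ge\ \beta_t\ \ge\ (1-t2^{-d})\,\alpha(J_t)\ \ge\ \alpha(J_t)/2.$$

So for $i\ge2$ we have $B_i/B_{i-1}=\beta_t/\beta_{t-1}\ge2^{d-1}\ge8$. Each term of (3) is therefore at least twice the previous one in absolute value. The sum has the sign of its last term and at least half its size.

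Finally, $a!\ge(a/e)^a$ and $d!\le d^d$ give $\alpha(J_{L-1})\ge(L/e)^a$. Thus $B_\ell\ge2^{-P}(L/e)^{Pa}$. $\square$

PROOF OF THEOREM 1(2). Let $\theta=\min(\sigma,1-\sigma)$, and let $P$ be the odd integer in $(\log_2k-2,\ \log_2k]$. Take $L$ to be either $\lfloor k/P^3\rfloor$ or $\lfloor k/P^3\rfloor-1$, and put

$$d=\left\lfloor\frac{m}{(P+c)L}\right\rfloor .$$

For large $k$ we have $d\ge P+3$, so $2^d\ge2L$. The graphs have at most $m$ edges. Also

$$Pa=(1-o(1))m,\qquad L=k^{1-o(1)},\qquad \ell\le k/P^2 .$$

Set $w_i=q=\lfloor\theta N/(2\ell)\rfloor$, which is at least $N/k$ for large $k$. Fill the rest of the dataset with copies of $U$. Since $\sum_i w_i\le\theta N/2$, Proposition 5 applies and gives

$$|\mathrm{supp}_{\mathcal C}(g_0)|\ge Nk^{(1-o(1))m}.$$

As $P$ is odd, the two choices of $L$ give opposite signs.

This support is a sum of at most $2^m=k^{o(m)}$ relative supports, since all the graphs involved are subgraphs of $U$. One of them has the same sign and absolute value at least $Nk^{(1-o(1))m}$. $\square$

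### 4.4 Stationary Streams

Larger batches reduce sampling error, but they do not remove this one.

**THEOREM 2.** *Fix $\sigma,\gamma\in(0,1)$. For every large enough $m$ there is a distribution on connected graphs with at most $m$ edges, maximum degree three and three labels, all containing a pattern $g_0$, with the following property. For every $N\ge m$, with probability at least $1-1/m$, the coreset of $N$ independent samples at threshold $\sigma N$ gives $g_0$ support at most $-Nm^{(1-\gamma)m}$.*

PROOF. Use the parameters above with $k=m$ and $\ell$ even. Draw each $T_i$ with probability $\theta/(2\ell)$, and $U$ otherwise. Each $w_i$ has mean $\lambda=\theta N/(2\ell)\ge\theta P^2N/(2m)$.

By Chernoff's bound, all the $w_i$ lie in $[\lambda/2,3\lambda/2]$, except with probability at most $2\ell e^{-\lambda/12}\le1/m$. In that case $\sum_i w_i\le3\theta N/4$, and Proposition 5 applies with $q=\lambda/2\ge N/m$. $\square$

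## 5. CORESETS WITH ARBITRARY WEIGHTS

One may try to repair the coreset by changing the weights, adding non-closed graphs, or accepting some error. We allow all three, and also allow several graphs in one transaction.

An *$r$-bundle* is a disjoint union of at most $r$ frequent patterns. An *$r$-bundle coreset with error $\varepsilon$* is a dataset $\mathcal W$ of $r$-bundles, with arbitrary real weights, such that every frequent pattern $g$ satisfies

$$|\mathrm{supp}_{\mathcal W}(g)-\mathrm{supp}_{\mathcal D}(g)|\le\varepsilon\,\mathrm{supp}_{\mathcal D}(g).$$

Infrequent patterns automatically have support zero in $\mathcal W$. The case $r=1$ covers every weighted set of frequent patterns. Define

$$\eta(K,r)=\min_{\substack{\deg f\le r\\ f(0)=0}}\ \max_{j\in\{1,\dots,K\}}|f(j)-1|,$$

where $f$ ranges over real polynomials.

**THEOREM 3.** *Let $K\ge2$ and $1\le r\le K$.*

1. *Every input dataset with $K$ frequent closed patterns has an $r$-bundle coreset with error $\eta(K,r)$ and at most $\sum_{i=1}^r\binom Ki$ transactions.*
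2. *For every $t\ge2$ there is an input dataset of two graphs, each with at most $6K^2t$ edges and maximum degree four, using seven labels, that has exactly $K$ frequent closed patterns for $s=2$. Every $r$-bundle coreset for it with error less than $\eta(K,r)$ has at least $(3/2)^t/(K2^r)$ transactions.*

Thus, for fixed $K$, the worst-case size jumps from a constant to $2^{\Omega(m)}$ as soon as the error drops below $\eta(K,r)$. The following estimates are standard [9, 11].

**PROPOSITION 6.** *We have $\eta(K,1)=(K-1)/(K+1)$ and $\eta(K,K)=0$. For $r<K$ we have $\eta(K,r)\ge1/(2^K-1)$. In general,*

$$1-2r^2/K\ \le\ \eta(K,r)\ \le\ 2e^{-2r/\sqrt K}.$$

PROOF. For $r=1$ the optimum is $f(x)=2x/(K+1)$. For $r=K$, interpolate. For $r<K$, the identity $\sum_{j=0}^K(-1)^j\binom Kj(f(j)-1)=0$ gives $1\le(2^K-1)\eta$.

For the upper bound, let $\tau$ be the Chebyshev polynomial of degree $r$ rescaled to $[1,K]$, and take $f=1-\tau/\tau(0)$. Here $|\tau(0)|\ge\frac12\big(\frac{\sqrt K+1}{\sqrt K-1}\big)^r\ge\frac12e^{2r/\sqrt K}$.

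For the lower bound we use an inequality of Ehlich–Zeller and Rivlin–Cheney, as stated in [11]. If $f(0),\dots,f(K)$ lie in an interval of length $H$, and $|f'|\ge\kappa>0$ somewhere on $[0,K]$, then $(\deg f)^2\ge\kappa K/(\kappa+H)$. Take $H=1+\eta$ and $\kappa=1-\eta$. $\square$

### 5.1 Attaining the Threshold

PROOF OF THEOREM 3(1). Let $\mathcal F=\{h_1,\dots,h_K\}$, and let $f$ attain $\eta(K,r)$. For $b\in\{0,1\}^K$ put

$$\Phi(b)=\sum_{j=1}^N f\Big(\sum_{i:\ \mathrm{supp}_{\mathcal D}(h_i)\ge j}b_i\Big).$$

Given a frequent $g$, let $b_i=1$ exactly when $g\preceq h_i$. By Proposition 1, the inner sum lies in $\{1,\dots,K\}$ when $j\le\mathrm{supp}_{\mathcal D}(g)$, and is zero otherwise. So $\Phi(b)$ approximates $\mathrm{supp}_{\mathcal D}(g)$ with relative error at most $\eta(K,r)$.

On $\{0,1\}^K$, the function $\Phi$ is a multilinear polynomial of degree at most $r$ with no constant term. By inclusion–exclusion it is a linear combination of the functions $\max_{i\in A}b_i$ with $1\le|A|\le r$. Since $g$ is connected, such a function indicates whether $g$ occurs in the disjoint union of the $h_i$ with $i\in A$. Give each of these bundles its coefficient as weight. $\square$

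### 5.2 Below the Threshold

PROOF OF THEOREM 3(2). Split a word $x\in\{0,1\}^{Kt}$ into blocks $x_1,\dots,x_K$ of $t$ bits. Call a block even or odd according to its number of ones. Let $\pi(x)$ be the path with $2Kt$ edges whose labels read *start*, first bit, *junction*, second bit, *junction*, …, last bit, *end*.

*The dataset.* We build $h_i$ from an automaton that accepts $x$ when $x_i$ is even. It has one state for each position $0,\dots,Kt$, except that positions strictly inside block $i$ have two states, recording the parity so far. Every nonfinal state has a transition to the next position for each bit. We omit the two transitions that would finish block $i$ with odd parity.

Replace each transition by an undirected path of two edges, whose middle vertex is labelled by its bit. Label the first state *start*, the last state *end*, and the other states *junction*. The resulting graph $h_i$ has $4(K+1)t-8$ edges and maximum degree four.

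A path of $2Kt$ edges from start to end must advance at every step. So $h_i$ contains exactly one copy of $\pi(x)$ when $x_i$ is even, and none otherwise. In particular, the $h_i$ are pairwise non-isomorphic. As they have equally many edges, they are incomparable.

To form a transaction, take disjoint copies of $h_1,\dots,h_K$ and a path on $K$ new vertices. Join the $i$-th new vertex to the start of $h_i$. Give the new vertices a sixth label in the first transaction and a seventh label in the second. Each transaction has at most $6K^2t$ edges. The frequent patterns are those contained in some $h_i$, and all have support 2. Hence $\mathcal F=\{h_1,\dots,h_K\}$.

*The form of a coreset.* Let $y$ be frequent, and fix a copy of it inside some $h_i$. Then $\pi(x)\preceq y$ exactly when the path spelling $x$ in $h_i$ exists and lies in that copy. This condition splits over the blocks. In block $i$ it fails for every odd $x_i$. In any other block it constrains each bit separately, so it defines a possibly empty subcube of $\{0,1\}^t$.

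Let $\mathcal W$ be an $r$-bundle coreset with $M$ transactions and error $\varepsilon<\eta(K,r)$. Since $\varepsilon<1$, we have $M\ge1$. Apply inclusion–exclusion to the components of each bundle. This writes $\mathrm{supp}_{\mathcal W}(\pi(x))$ as a linear combination of at most $M(2^r-1)$ products

$$\psi_1(x_1)\cdots\psi_K(x_K).\tag{4}$$

Each product comes with a set $I$ of blocks, where $1\le|I|\le r$. For $j\in I$, the factor $\psi_j$ vanishes on odd blocks. For $j\notin I$, it is the indicator of a possibly empty subcube.

*A random restriction.* Choose subcubes $Z_1,\dots,Z_K$ of $\{0,1\}^t$ by making each coordinate independently free, 0 or 1, with probability $1/3$ each. A given nonempty subcube meets $Z_j$ in exactly one point with probability $(2/3)^t$. Indeed, whether or not that subcube fixes a coordinate, two of the three choices leave exactly one value there.

Suppose that $M<(3/2)^t/(K2^r)$. Apply a union bound to the subcubes occurring in (4), and to the full cube in each block. There are at most $K2^rM$ of them. So we can fix $Z_1,\dots,Z_K$ such that none of the intersections is a single point. Each intersection, and each $Z_j$ itself, then has equally many even and odd elements.

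*Averaging.* For $b\in\{0,1\}^K$, draw the blocks independently. Take $x_j$ uniformly from the even elements of $Z_j$ if $b_j=1$, and from the odd elements if $b_j=0$.

For $j\notin I$, the mean of $\psi_j$ does not depend on $b_j$. For $j\in I$, it is a constant multiple of $b_j$. Therefore

$$\Psi(b)=\tfrac12\,\mathbb E\big[\mathrm{supp}_{\mathcal W}(\pi(x))\big]$$

is a multilinear polynomial of degree at most $r$ with no constant term. When $b\ne0$, some block is even, so $\pi(x)$ has support 2 in $\mathcal D$. Hence $|\Psi(b)-1|\le\varepsilon$.

Let $f(j)$ be the average of $\Psi$ over the vectors with $j$ ones. A monomial of degree $u$ averages to $\binom ju/\binom Ku$. So $f$ is a polynomial of degree at most $r$, with $f(0)=0$ and $|f(j)-1|\le\varepsilon$ for $1\le j\le K$. This contradicts $\varepsilon<\eta(K,r)$. $\square$

## 6. LAYERED CORESETS ON DATA STREAMS

By Theorem 3 and Proposition 6, an exact coreset of bundles whose size depends only on $K$ must in general allow $K$-bundles. With these, neither negative weights nor many transactions are needed. Figure 1 rewrites the maximum in Proposition 1 as a sum over level sets.

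```
LayeredCoreset(W, s)
    Input: A weighted dataset W with antimonotone support,
           and a threshold s.
    Output: A weighted dataset Λ.

1  F ← the frequent closed patterns of W
2  let s[1] > ... > s[q] be their distinct supports
3  s[q+1] ← 0;  Λ ← ∅
4  for i ← 1 to q
5      do H ← disjoint union of all h in F with support ≥ s[i]
6         add H to Λ with weight s[i] − s[i+1]
7  return Λ
```

**Figure 1: The LayeredCoreset algorithm**

Write $[v]_s=v$ if $v\ge s$, and $[v]_s=0$ otherwise.

**PROPOSITION 7.** *The dataset $\Lambda$ has at most $K$ transactions, all of positive weight. Every pattern $g$ satisfies $\mathrm{supp}_\Lambda(g)=[\mathrm{supp}_{\mathcal W}(g)]_s$.*

PROOF. Since $g$ is connected, it occurs in layer $i$ exactly when it occurs in one of its components. By Proposition 1, an infrequent $g$ occurs in no layer. A frequent $g$ has support $s[j]$ for some $j$, and occurs exactly in the layers $i\ge j$. Their weights sum to $s[j]$. $\square$

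For an input dataset the weights total at most $N$. The layers are nested, so the list of closed patterns, sorted and stored with their supports, represents all of them.

The miners IncGraphMiner and WinGraphMiner of [3] maintain a summary $G$. They add the coreset of each new batch and, in the window version, subtract the coreset of the expiring batch. They then replace the result by its coreset.

**PROPOSITION 8.** *Run either miner with LayeredCoreset, using the same absolute threshold $s$ in every call. After each update, every pattern $g$ satisfies*

$$\mathrm{supp}_G(g)=\sum_{\mathcal B}[\mathrm{supp}_{\mathcal B}(g)]_s,$$

*where $\mathcal B$ ranges over the batches added and not yet removed.*

PROOF. By induction and Proposition 7, the dataset formed in an update has the stated support function. This function is antimonotone, and each of its values is zero or at least $s$. So LayeredCoreset preserves it. $\square$

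Supports are therefore never overestimated. A pattern loses less than $s$ in each batch where it is infrequent, and nothing in the other batches.

## 7. CONCLUSIONS

Relative support is exact for frequent itemsets. For graphs, its worst-case error at a fixed relative threshold is $N\min(N,m)^{(1+o(1))m}$. No other weighting of subexponentially many frequent patterns can guarantee relative error below $(K-1)/(K+1)$. Placing the closed graphs in nested disconnected transactions gives an exact coreset that is still merged by union.

Our lower bounds are worst-case statements about the published definition and its reweightings. We have not measured the error on chemical data or examined any implementation. It remains to do so, to compare the running times of the two coresets, and to find the worst case for trees, which the construction of Section 4 does not cover.
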